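# The Link Capacity Needed for Near-Optimal Deadline Scheduling of Stochastic Multihop Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online routing and scheduling of weighted packets with hard end-to-end deadlines, on routes of at most $L$ links. For i.i.d. Binomial arrivals, Tsanikidis and Ghaderi showed that link capacity $O(\log(L/\epsilon)/\epsilon^2)$ suffices to obtain a $1-\epsilon$ fraction of the expected offline optimum. For the same model and benchmark, we show that the capacity needed in the worst network is $(2+o(1))\ln L/\epsilon^2$, as $L\to\infty$ and $\epsilon\to0$ at any relative rate. When the arrival rates are known and $L\ge3$, a random-priority algorithm needs only $(2\ln L-\ln\ln L+1)/\epsilon^2$, for every horizon. When they are unknown, another $1/\epsilon^2$ suffices, once the horizon exceeds a polynomial in $L$, $1/\epsilon$ and the largest deadline. Conversely, for large $L$ and small $\epsilon$, every online algorithm needs $(1-O(\epsilon))(2\ln L-11\ln\ln L)/\epsilon^2$, even with known distributions, unit weights and free routing. For prescribed routes, we also determine the leading constant for every fixed $\epsilon\in(0,1)$.

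## 1 Introduction

A packet that carries a control signal or a video frame is useful only if it arrives on time. In a multihop network, the scheduler must forward such a packet before it knows what traffic the packet will meet downstream. Large links soften this uncertainty, because their loads fluctuate little relative to their size. Long routes aggravate it, because a single overloaded link can destroy the packet.

Tsanikidis and Ghaderi [1] quantified this tradeoff for i.i.d. Bernoulli and Binomial arrivals. Let $C_{\min}$ be the smallest link capacity, $L$ the maximum route length, $d_{\max}$ the largest deadline and $T$ the horizon. After rescaling $\epsilon$, their main theorem gives a $(1-\epsilon)$-approximation when
$$
C_{\min}\ge 2\Big(\frac{3+\epsilon}{\epsilon}\Big)^2\ln\frac{3L}{\epsilon},
\qquad T\ge \frac{6d_{\max}^2}{\epsilon}. \tag{1}
$$

Their analysis compares the algorithm with a fluid relaxation, in which capacities hold only on average. The actual benchmark is the offline optimum, which also suffers from fluctuations. A limit on rounding the relaxation is therefore not a limit on online scheduling. This raises the question: *how much capacity does an online scheduler need to come within $\epsilon$ of the offline optimum?* We answer it for long routes and small $\epsilon$, including the leading constant.

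### 1.1 Related Work

Three lines of work bear on our results.

**Multihop networks.** For adversarial traffic, the guarantees in [2, 3] decay like $1/\log L$. Singh and Kumar [4] treat stochastic traffic under average resource constraints. The closest work is [1]. Besides (1), its appendix removes the horizon condition and replaces both occurrences of 3 by 2, using a time-dependent linear program that we also use. It also gives a learning algorithm, whose horizon depends on the number of packet types and on the smallest arrival rate.

**Online stochastic packing.** Kesselheim, Radke, Tönnis and Vöcking [5] obtain ratio $1-O(\sqrt{\log L/C})$ for requests in random order that each use at most $L$ resources of capacity $C$. For known distributions, Aminian, Niazadeh and Nuti [6] give an online contention resolution scheme with guarantee $1-\sqrt{2\ln L/C}-O(1/\sqrt C)$, and a slightly improved variant. This guarantee corresponds to capacity $(2\ln L+O(\sqrt{\ln L}))/\epsilon^2$. The *sufficiency* of the leading term $2\ln L/\epsilon^2$ should therefore be credited to them. Fotakis, Platanos and Tolias [7] obtain ratio $\Omega(L^{-1/C})$ for all capacities.

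Our forwarding rule uses one random priority per packet, as in the online set packing algorithm of Emek et al. [8]. Our learning algorithm borrows from [5] the idea of including the current arrivals in the sample.

**Impossibility results.** Loss of order $\sqrt{\log L/C}$ is known to be unavoidable for contention resolution [6], whose benchmark is the fluid relaxation. For general online packing with $m$ resources, capacity lower bounds of order $\log m/\epsilon^2$ appear in [9, 10]. Against the offline optimum, the incompatible-group construction of [11, 12] gives strong bounds for small capacities [7, 13]. These results allow arbitrary bundles of resources and do not identify the constant sought here. They also do not transfer directly to networks, where a packet can change its route and can be dropped after admission.

### 1.2 Contributions

**A smaller sufficient capacity.** For $L\ge3$ and independent Binomial arrivals with known rates, capacity $(2\ln L-\ln\ln L+1)/\epsilon^2$ suffices for every horizon (Theorem 1). The bound is explicit, and its second-order term is negative.

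**Almost the same capacity with unknown rates.** For i.i.d. Binomial arrivals, capacity $(2\ln L-\ln\ln L+2)/\epsilon^2$ suffices without knowledge of the traffic (Theorem 2). The required horizon depends only on $L$, $\epsilon$ and $d_{\max}$.

**A matching converse.** For large $L$ and small $\epsilon$, no online algorithm improves the leading term (Theorem 3). If also $\epsilon\le1/\ln L$, the required capacity is $(2\ln L-\Theta(\ln\ln L))/\epsilon^2$. This converse is our main result, and it holds in the model of [1] with no added restriction on the algorithm.

**The tradeoff for prescribed routes.** If each packet type has a prescribed path, we determine the leading constant as $L\to\infty$ for every fixed approximation ratio (Theorem 4).

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For $L\ge3$ and $0<u\le1$, put
$$
\kappa=2\ln L-\ln\ln L+1,\qquad I(u)=u-1-\ln u .
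$$
The function $I$ is convex and decreasing, and $I(u)\ge(1-u)^2/2$. The notation $\tilde O$ hides powers of $\ln(L/\epsilon)$.

## 2 Model and Definitions

We use the model of [1]. The network is a directed graph in which link $\ell$ carries at most $C_\ell$ packets per slot. The capacities are positive integers. A packet type $j\in[J]$ has a source, a different destination, a deadline $d_j$ and a weight $w_j\ge0$. In each slot, a packet crosses one link, waits, or is dropped. A type-$j$ packet that arrives in slot $t\in[T]$ earns $w_j$ if it is delivered by the end of slot $t+d_j$.

A *route-schedule* $k=(k_0,\dots,k_{d_j})$ specifies the link or wait used at each age, and leads from source to destination. The integer $L\ge3$ bounds the number of links on any simple path that can deliver a packet on time. A cycle can be replaced by waiting, so we consider only the set $\mathcal K_j$ of route-schedules with at most $L$ links. A *cell* is a pair consisting of a link and a slot.

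Let $a_j^t$ be the number of type-$j$ arrivals in slot $t$, with mean $\lambda_j^t$. Traffic is *independent* if the $a_j^t$ are mutually independent and each is a finite sum of independent Bernoulli variables. It is *i.i.d. Binomial* if, in addition, $a_j^t\sim\mathrm{Bin}(N_j,p_j)$ for all $t$. In that case we write $\lambda_j$ for the rate.

**Definition 1.** Let $W^\star$ be the largest reward achievable when all arrivals are known in advance. An online algorithm sees only the arrivals up to the current slot. It is a *$\gamma$-approximation* if its reward satisfies $\mathbb E W_{\rm ALG}\ge\gamma\,\mathbb E W^\star$.

**Definition 2.** $C^\star(L,\epsilon)$ is the least integer $C$ such that every instance with i.i.d. Binomial traffic, route length at most $L$ and $C_{\min}\ge C$ admits an online $(1-\epsilon)$-approximation for all sufficiently large $T$. The algorithm may know the distributions and use unlimited computation.

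## 3 Algorithms and Main Results

We first treat known rates, then unknown rates, and then the limits that apply to all online algorithms.

### 3.1 Algorithm 1: Random-Priority Forwarding

The algorithm solves the expected instance of [1], with no capacity held in reserve:
$$
\begin{aligned}
\max_{x\ge0}\quad&\sum_{t,j,k}w_j\lambda_j^t x_{jk}^t &&(\mathrm{EI})\\
\text{s.t.}\quad&\sum_{k\in\mathcal K_j}x_{jk}^t\le1&&\text{for all }j,t,\\
&\sum_{t,j}\ \sum_{k\in\mathcal K_j:\,k_{t'-t}=\ell}\lambda_j^t x_{jk}^t\le C_\ell&&\text{for all cells }(\ell,t').
\end{aligned}
$$

> **Algorithm 1.**
> 1. Compute an optimal solution $x$ of EI.
> 2. A type-$j$ packet arriving in slot $t$ chooses $k$ with probability $x_{jk}^t$, and is rejected with the remaining probability. It also draws a uniform label in $[0,1]$, which it keeps. All draws are independent.
> 3. In each slot, link $\ell$ considers the packets that are present and scheduled to cross it. It transmits up to $C_\ell$ of them, smallest labels first, and drops the rest.

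**Theorem 1.** *Let $L\ge3$ and $\epsilon\in(0,1)$. For independent traffic with known rates and any $T\ge1$, Algorithm 1 is a $(1-\epsilon)$-approximation if*
$$
C_{\min}\ \ge\ C_0(L,\epsilon):=\min\left\{\frac{2\ln L-\ln\ln L+1}{\epsilon^2},\ \frac{1+\ln L}{I(1-\epsilon)}\right\}.
$$

**Remark 1.** For $L=10$ and $\epsilon=0.1$, condition (1) requires capacity 10,963, and the appendix of [1] requires 4,674. Theorem 1 requires 478. Its second term also gives ratio $e^{-1}(eL)^{-1/C_{\min}}$ for every $C_{\min}\ge1$, which has the same order as the bound in [7].

### 3.2 Algorithm 2: Learning with Hop Reservations

Now let the traffic be i.i.d. Binomial. Let $\mathcal P_j$ be the set of walks $P=(P_0,P_1,\dots)$ from the source to the destination of type $j$ that have at most $\min\{L,d_j+1\}$ links. A *plan* for rates $\lambda$ is a vector $y\ge0$ with $\sum_{P\in\mathcal P_j}y_{jP}\le\lambda_j$ for all $j$. Its value is $\sum_{j,P}w_jy_{jP}$, and its *profile* is
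$$
\phi_{\ell\tau}(y)=\sum_{j}\sum_{P\in\mathcal P_j:\,P_\tau=\ell}y_{jP},\qquad 0\le\tau<L .
$$
Let $F(\lambda)$ be the largest value of a plan with $\sum_\tau\phi_{\ell\tau}\le C_\ell$ for all $\ell$. Let $F(\lambda,c)$ be the largest value of a plan with $\phi_{\ell\tau}\le c_{\ell\tau}$ for all $\ell,\tau$. We solve these linear programs by a fixed deterministic rule.

Re-solving $F$ in every slot can overload a link, because plans made in different slots may reach it at the same time. The algorithm prevents this by first dividing each link's capacity among the hop positions $\tau$. Its parameters are
$$
\delta=\frac{\epsilon}{56\ln L},\quad
n_1=\Big\lceil\frac{\epsilon^2}{\delta^2}\Big\rceil,\quad
n_2=\Big\lceil\frac{Ln_1}{\delta}\Big\rceil,\quad
M=\Big\lceil\frac{L}{\delta^2}\ln\frac L\delta\Big\rceil,\quad
T_0=Mn_1+2Ln_2 .
$$

> **Algorithm 2.**
> 1. Record and reject all arrivals in slots $1,\dots,T_0$.
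> 2. Split the first $Mn_1$ slots into $M$ blocks of $n_1$ slots. Solve $F$ for the empirical rates of each block, and let $\hat c$ be the average of the $M$ profiles. Set $c_{\ell\tau}=(1-\delta)\hat c_{\ell\tau}+\delta C_\ell/L$.
> 3. In each slot $t>T_0$, let $\hat\lambda^t$ be the average arrival vector over the slots $t,\,t-2L,\,\dots,\,t-2L(n_2-1)$. Compute an optimal plan $y^t$ for $F(\hat\lambda^t,c)$.
> 4. Each type-$j$ arrival in slot $t$ chooses $P$ with probability $y^t_{jP}/\hat\lambda_j^t$, and is otherwise rejected. Forward it without waiting, using labels as in Algorithm 1.

**Theorem 2.** *Let $L\ge3$ and $\epsilon\in(0,1)$. For i.i.d. Binomial traffic with unknown parameters, Algorithm 2 is a $(1-\epsilon)$-approximation if*
$$
C_{\min}\ge\frac{2\ln L-\ln\ln L+2}{\epsilon^2}
\quad\text{and}\quad
T\ge\frac{T_0+d_{\max}}{\delta}=\tilde O\Big(\frac L{\epsilon^3}+\frac{L^2}{\epsilon^2}+\frac{d_{\max}}\epsilon\Big).
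$$

**Remark 2.** The horizon in [1, Theorem 2] grows like $(a_{\max}/\lambda_{\min})^2\log J$, where $a_{\max}$ bounds the arrivals of a type in one slot and $\lambda_{\min}$ is the smallest rate. Ours has a worse dependence on $\epsilon$, but none on these quantities. It therefore covers valuable types that are too rare to be seen during learning.

### 3.3 Limits on All Online Algorithms

**Theorem 3.** *There are absolute constants $K\ge1$ and $L_0$ with the following property. Let $L\ge L_0$, $0<\epsilon\le1/(2K)$, and*
$$
C=\Big\lfloor(1-K\epsilon)\,\frac{2\ln L-11\ln\ln L}{\epsilon^2}\Big\rfloor .
$$
*There is an instance with i.i.d. Binomial traffic, unit weights, $d_{\max}<L$ and all link capacities equal to $C$, on which no online algorithm is a $(1-\epsilon)$-approximation for any sufficiently large $T$.*

Theorems 1 and 3 together give the following.

**Corollary 1.** *As $L\to\infty$ and $\epsilon\to0$, at any relative rate,*
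$$
C^\star(L,\epsilon)=(2+o(1))\frac{\ln L}{\epsilon^2}.
$$
*For large $L$ and $\epsilon\le1/\ln L$, we have $\epsilon^2C^\star(L,\epsilon)=2\ln L-\Theta(\ln\ln L)$.*

In the *prescribed-route* variant, each type may use only one given path. Theorem 1 and its proof apply unchanged to this variant. Define $C^\star_{\rm pre}$ for it as in Definition 2.

**Theorem 4.** *For every fixed $\epsilon\in(0,1)$ and all sufficiently large $L$,*
$$
\frac{\ln L-6\ln\ln L}{I(1-\epsilon)}\le C^\star_{\rm pre}(L,\epsilon)\le\Big\lceil\frac{1+\ln L}{I(1-\epsilon)}\Big\rceil .
$$

## 4 Proofs of Main Theorems

We prove Theorems 1–3 here. Appendix A contains the proofs of two supporting lemmas and of Theorem 4.

### 4.1 Proof of Theorem 1 for Algorithm 1

In *Step 1* we bound the probability that a packet loses a conflict. In *Step 2* we apply the bound to EI.

**Step 1.** We state the bound for abstract resources, since we will reuse it. Consider finitely many independent trials. Trial $i$ produces at most one packet, which requests a random set $R_i$ of at most $L$ resources. We put $R_i=\emptyset$ if there is no packet. Resource $e$ has integer capacity $C_e\ge C$, and
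$$
\sum_i\Pr[e\in R_i]\le C_e .
$$
Packets receive independent uniform labels. A packet is *safe* if, for each resource $e$ that it requests, fewer than $C_e$ packets with smaller labels request $e$. The safe packets together respect all capacities.

**Lemma 1.** *If $C\ge C_0(L,\epsilon)$, then conditional on any outcome of trial $i$ that produces a packet, this packet is safe with probability at least $1-\epsilon$.*

*Proof.* Let $N_e(u)$ count the other packets that request $e$ and have labels below $u$. It is a sum of independent Bernoulli variables with mean at most $uC_e$. Put
$$
U=\sup\{u\in[0,1]:N_e(u)<C_e\text{ for all }e\in R_i\}.
$$
The probability of being safe is $\gamma=\mathbb EU$, and
$$
\Pr[U<u]\le\sum_{e\in R_i}\Pr[N_e(u)\ge C_e]. \tag{2}
$$

Suppose first that $C\ge(1+\ln L)/I(1-\epsilon)$. By the Chernoff bound, each term in (2) is at most $e^{-CI(u)}$. Hence $\Pr[CI(U)>s]\le\min\{1,Le^{-s}\}$ for $s\ge0$. Integrating over $s$ and using Jensen's inequality gives
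$$
CI(\gamma)\le\mathbb E[CI(U)]\le1+\ln L .
$$
Thus $\gamma\ge1-\epsilon$.

Suppose next that $C\ge\kappa/\epsilon^2$. We use Hoeffding's comparison theorem [14, Theorem 4]: if $N$ is a sum of $n$ independent Bernoulli variables with $\mathbb EN=\nu$, and $q\ge\nu$ is an integer, then $\Pr[N>q]\le\Pr[\mathrm{Bin}(n,\nu/n)>q]$. By adding variables that are always zero and letting $n\to\infty$, we may replace the Binomial by $\mathrm{Poi}(\nu)$. For $u\le1-1/C$, this applies with $q=C_e-1$ and gives
$$
\Pr[N_e(u)\ge C_e]\le\Pr[\mathrm{Poi}(uC_e)\ge C_e]
\le\frac{e^{-uC_e}(uC_e)^{C_e}}{C_e!\,(1-u)}
\le\frac{e^{-CI(u)}}{\sqrt{2\pi C}\,(1-u)} .
$$
Here we bounded the tail by a geometric series and used Stirling's inequality.

Let $\sigma^2=\kappa-1\ge\ln L>1$, and set $u_0=1-\sigma/\sqrt C\in(0,1-1/C]$. Since $-I'(u)\ge1-u$,
$$
\int_0^{u_0}\frac{e^{-CI(u)}}{1-u}\,du
\le\frac1{(1-u_0)^2}\int_0^{u_0}-I'(u)e^{-CI(u)}\,du
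=\frac{e^{-CI(u_0)}}{\sigma^2}\le\frac{e^{-\sigma^2/2}}{\sigma^2}.
$$
Also $Le^{-\sigma^2/2}=\sqrt{\ln L}\le\sigma$. Therefore (2) yields
$$
1-\gamma=\int_0^1\Pr[U<u]\,du\le\frac1{\sqrt C}\Big(\sigma+\frac1{\sqrt{2\pi}\,\sigma}\Big).
$$
The square of the parenthesis is at most $\sigma^2+\sqrt{2/\pi}+1/(2\pi)<\kappa$. Thus $1-\gamma\le\epsilon$. ∎

**Step 2.** Let $\lambda_j^tx_{jk}^t$ be the expected number of type-$j$ packets from slot $t$ that an offline optimum delivers using $k$. Taking expectations in the offline constraints shows that this $x$ is feasible for EI. So the optimal value of EI is at least $\mathbb EW^\star$, as in [1, Lemma 1].

Apply Lemma 1 to Algorithm 1, with the cells as resources and the Bernoulli summands of the $a_j^t$ as trials. The constraints of EI give the load hypothesis. Every safe packet is delivered, because earlier drops only remove its competitors. The expected reward is therefore at least $1-\epsilon$ times the value of EI. ∎

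### 4.2 Proof of Theorem 2 for Algorithm 2

In *Step 1* we compare the empirical and true programs. In *Step 2* we show that the reservations lose little value. In *Step 3* we condition on the empirical rates, which makes them exact, and apply Lemma 1.

**Step 1.** Take an offline optimum that uses simple paths. For each type and path, divide the expected number of delivered packets by $T+d_{\max}$. The result is feasible for $F(\lambda)$, so
$$
\mathbb EW^\star\le(T+d_{\max})F(\lambda). \tag{3}
$$

**Lemma 2.** *Let $\hat\lambda$ be the average arrival vector of $n$ slots, and put $\beta=(\kappa+1)/\delta^2$.*

*(a) If $nC_{\min}\ge\beta$, then $\mathbb EF(\hat\lambda)\ge(1-\delta)F(\lambda)$.*

*(b) If $c$ is fixed and $nc_{\ell\tau}\ge\beta$ for all $\ell,\tau$, then $\mathbb EF(\hat\lambda,c)\ge(1-\delta)^2F(\lambda,c)$.*

*Proof.* For (a), take an optimal plan $y$ supported on simple paths. Let each sampled type-$j$ packet request $P$ with probability $y_{jP}/\lambda_j$. Apply Lemma 1 with error $\delta$, treating link $\ell$ as a resource of capacity $nC_\ell$. The counts of safe packets, divided by $n$, form a feasible plan for $F(\hat\lambda)$ with the claimed expected value.

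For (b), use the pairs $(\ell,\tau)$ as resources, with capacities $\lfloor nc_{\ell\tau}\rfloor\ge\kappa/\delta^2$. These capacities are at least $(1-\delta)nc_{\ell\tau}$. The same argument therefore applies to an optimal plan scaled by $1-\delta$. ∎

Our parameters satisfy $n_1C_{\min}\ge\beta$ and $n_2c_{\ell\tau}\ge\beta$. They also ensure $\sum_\tau c_{\ell\tau}\le C_\ell$.

**Step 2.** Let $\bar y$ be the expectation of the plan computed from one block, and let $\bar c$ be its profile. Then $\bar y$ is a plan for $\lambda$. By Lemma 2(a), its value is at least $(1-\delta)F(\lambda)$.

Call $(\ell,\tau)$ *short* if $\hat c_{\ell\tau}<\bar c_{\ell\tau}-\delta(\bar c_{\ell\tau}+C_\ell/L)$. This is impossible when $\bar c_{\ell\tau}=0$. Otherwise, since $\hat c_{\ell\tau}$ averages $M$ independent variables in $[0,C_\ell]$, the Chernoff bound gives
$$
\Pr[(\ell,\tau)\text{ is short}]
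\le\exp\Big(-\frac{M\delta^2(\bar c_{\ell\tau}+C_\ell/L)^2}{2C_\ell\bar c_{\ell\tau}}\Big)
\le e^{-2M\delta^2/L}\le\frac\delta L .
$$
A pair that is not short satisfies $c_{\ell\tau}\ge(1-\delta)^2\bar c_{\ell\tau}$. Delete from $\bar y$ every walk that uses a short pair, and scale the rest by $(1-\delta)^2$. The result is feasible for $F(\lambda,c)$, and each walk is deleted with probability at most $\delta$. Hence
$$
\mathbb EF(\lambda,c)\ge(1-\delta)^4F(\lambda). \tag{4}
$$

**Step 3.** Fix a slot $t>T_0$. Its packets compete only with packets from slots $s\in(T_0,T]$ with $|s-t|<L$. These slots have distinct residues modulo $2L$. Their samples are thus disjoint from each other and from the blocks that determine $c$.

Condition on $c$ and on $\hat\lambda^s$ for all these $s$. This fixes the plans $y^s$. Given the total number of type-$j$ arrivals in a sample, the successful trials form a uniformly random subset of its $n_2N_j$ trials. The $a_j^s$ are therefore conditionally independent and hypergeometric, with means $\hat\lambda_j^s$. Every hypergeometric variable is distributed as a finite sum of independent Bernoulli variables [15].

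The conditional expected load that these slots place on a cell $(\ell,t')$ is
$$
\sum_s\phi_{\ell,t'-s}(y^s)\le\sum_\tau c_{\ell\tau}\le C_\ell ,
$$
where the first sum is over those $s$ with $0\le t'-s<L$. So Lemma 1 applies conditionally, with error
$$
\epsilon'=\epsilon\sqrt{\frac{\kappa}{\kappa+1}}\le\epsilon-\frac{\epsilon}{2(\kappa+1)}\le\epsilon-7\delta .
$$
The last inequality uses $\kappa+1\le4\ln L$. The packets of slot $t$ thus earn at least $(1-\epsilon')\mathbb EF(\hat\lambda^t,c)$ in expectation.

Since $\hat\lambda^t$ is independent of $c$, Lemma 2(b), (4) and (3) give
$$
\mathbb EW_{\rm ALG}\ge(1-\epsilon')(1-\delta)^6\,\frac{T-T_0}{T+d_{\max}}\,\mathbb EW^\star
\ge(1-\epsilon')(1-\delta)^7\,\mathbb EW^\star\ge(1-\epsilon)\,\mathbb EW^\star .\qquad∎
$$

### 4.3 Proof of Theorem 3

The instance has two classes of packets. Class B is random and uses most of the capacity. Class A is plentiful, but must pass through gate links before the competing B-packets arrive. An offline scheduler can select A-packets that fill the gaps left by class B, whereas an online scheduler must select them without seeing the gaps.

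We build the instance in *Step 1*, bound the offline reward in *Step 2*, bound the online reward in *Step 3*, and compare the two in *Step 4*. Put
$$
m=\Big\lfloor\frac{L-1}2\Big\rfloor,\quad \Lambda=\ln m,\quad g=\lceil3\sqrt{C\Lambda}\rceil,\quad \mu=C-g,\quad r=\frac g\mu,\quad \eta=\frac1{Cm}.
$$
Implied constants in this section are absolute and independent of $K$. For large $L_0$ we have $C\ge\Lambda/(2\epsilon^2)$. For large $K$ it follows that $\mu\ge C/2$, and that $r=O(\sqrt{\Lambda/C})=O(\epsilon)$ is smaller than any prescribed constant.

**Step 1.** We need many routes that cannot be recombined into new ones.

**Lemma 3.** *For some $N\ge m^2$, there are disjoint sets $E_0,\dots,E_m$ with $|E_0|=gN/C$ and $|E_i|=N$ for $i\ge1$, and families $\mathcal A\subseteq E_0\times\dots\times E_m$ and $\mathcal B\subseteq E_1\times\dots\times E_m$, such that:*

1. *Each element of $E:=E_1\cup\dots\cup E_m$ lies in exactly $m$ members of $\mathcal B$.*
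2. *The incidence graph between $E_0\cup E$ and $\mathcal A\cup\mathcal B$ has no cycle of length at most $2m+2$.*
3. *If $S_i\subseteq E_i$ and $|S_i|\ge\eta|E_i|$ for all $i$, then $S_0\times\dots\times S_m$ contains a member of $\mathcal A$.*

The proof is in Appendix A.1.

Make each element of $E_0\cup E$ a link with its own two endpoints. The links in $E_0$ are the gates. For each $h\in\mathcal A\cup\mathcal B$ and each pair of consecutive coordinates, add a connector link from the head of $h_i$ to the tail of $h_{i+1}$. All links have capacity $C$.

Each $h$ defines a type of weight 1, from the tail of its first link to the head of its last. Its deadline is $2m$ if $h\in\mathcal A$, and $2m-2$ if $h\in\mathcal B$. The network is layered, so these deadlines leave no time to wait.

The route given by $h$ is the only one available to its type. Indeed, any other route leaves $h$ after some $h_i$ and first returns at some $h_{i'}$. This gives a walk of length at most $2m$ from $h_i$ to $h_{i'}$ in the incidence graph, avoiding the vertex $h$. Together with $h$, it yields a cycle that contradicts property 2.

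In every slot, each A-type has $C$ arrivals, which is the distribution $\mathrm{Bin}(C,1)$. Each B-type has an independent $\mathrm{Poi}(\mu/m)$ number of arrivals. We replace Poisson by Binomial in Step 4.

A *wave* consists of the A-packets of a slot $t$ and the B-packets of slot $t+2$. Delivered packets from different waves never share a cell. A set of packets in one wave can be delivered exactly when each link of $E_0\cup E$ is used by at most $C$ of them. Connectors add no constraint, since each is fed by a single such link. In particular, a wave delivers at most $CN$ packets.

Fix a wave with $1\le t\le T-2$. Let $X_h$ be the number of arrivals of type $h\in\mathcal B$. The B-load on a link $e\in E$ is
$$
Y_e=\sum_{h\in\mathcal B:\,e\in h}X_h\sim\mathrm{Poi}(\mu).
$$

**Step 2.** We show that the offline scheduler delivers, in expectation, at least
$$
N\big(C-3\sqrt C/m\big) \tag{5}
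$$
packets of the wave.

Let $B=\sum_hX_h\sim\mathrm{Poi}(\mu N)$ and $R=\sum_{e\in E}(Y_e-C)^+$. Discard at most $R$ B-packets to make the rest feasible. Then add A-packets until no more fit. Every A-route now contains a full link. By property 3, some layer $E_i$ has more than a $1-\eta$ fraction of its links full.

If $i\ge1$, at least $(1-\eta)CN$ packets are delivered. If $i=0$, at least $B-R+(1-\eta)gN$ are delivered. In both cases the number is at least
$$
CN-\eta CN-|B-\mu N|-R .
$$
Here $\eta CN=N/m$, and $\mathbb E|B-\mu N|\le\sqrt{CN}\le N\sqrt C/m$. With $\theta=\ln(C/\mu)\ge g/C$, we also have
$$
\mathbb E(Y_e-C)^+\le\frac{\mathbb Ee^{\theta(Y_e-C)}}{\theta}
=\frac{e^{-CI(\mu/C)}}\theta\le\frac Cg\,e^{-g^2/(2C)}\le\sqrt C\,m^{-4}.
$$
Thus $\mathbb ER\le N\sqrt C/m^3$, and (5) follows.

**Step 3.** Put
$$
\sigma=\sqrt{2\Lambda-10\ln\Lambda},\qquad \Delta=(\sigma-1/\sigma)\sqrt\mu\le g .
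$$
Call a link $e\in E$ *hot* if $\mu+\Delta\le Y_e\le C$, and let $p$ be the probability of this event. The next lemma says that routes rarely contain many more hot links than the average $pm$. This limits how much congestion one dropped packet can relieve.

**Lemma 4.** *We have $pm\ge\Lambda^4$. Moreover, there is $0\le\xi=O(r+1/\Lambda)$ such that each $h\in\mathcal A\cup\mathcal B$ contains more than $(1+\xi)pm$ hot links with probability at most $2m^{-3}$.*

The proof is in Appendix A.1. Call a route *crowded* if it exceeds this bound.

Consider any online algorithm, and condition on its history through slot $t$. Let $S$ be the set of the wave's A-packets that crossed a gate in slot $t$. No other A-packet of the wave can be delivered. We have $|S|\le gN$, and the conditioning does not affect the $X_h$. Let $\alpha_e$ count the packets of $S$ whose routes contain $e$, so that $\sum_{e\in E}\alpha_e=m|S|$.

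We now allow the algorithm to see all the $X_h$ and to keep a largest deliverable subset of $S$ and the B-packets. Let $Z$ be the number of these packets that it discards. At least $\alpha_e-g+\Delta$ discarded packets have routes through a given hot link $e$.

For $e\in E$, define:

- $Z_e$, the number of discarded packets whose routes contain $e$ and are not crowded;
- $Q_e$, the number of packets of $S$ whose routes contain $e$ and are crowded;
- $\mathcal D_e$, the event that some B-route through $e$ is crowded.

Then
$$
Z_e\mathbf 1_{e\text{ hot}}\ \ge\ (\alpha_e-g+\Delta)\mathbf 1_{e\text{ hot}}-Q_e-\alpha_e\mathbf 1_{\mathcal D_e}. \tag{6}
$$
If $e$ is hot and $\mathcal D_e$ fails, (6) follows from the count of discarded packets above. In all other cases its right side is nonpositive, because $\Delta\le g$.

Sum (6) over $e\in E$. Each discarded packet contributes at most $(1+\xi)pm$ to the left side. By Lemma 4 and property 1, $\mathbb EQ_e\le2\alpha_em^{-3}$ and $\Pr[\mathcal D_e]\le2m^{-2}$. Therefore
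$$
(1+\xi)pm\,\mathbb EZ\ \ge\ pm\,(|S|-gN+\Delta N)-4|S|/m .
$$
Using $pm\ge1$ and $|S|\le gN$, we obtain
$$
(1+\xi)\big(\mathbb EZ+gN-|S|\big)\ge(\Delta-4g/m)N .
$$
The expected number of packets kept is $\mu N+|S|-\mathbb EZ=CN-(\mathbb EZ+gN-|S|)$. For every $S$, it is thus at most
$$
N\Big(C-\frac{\Delta-4g/m}{1+\xi}\Big). \tag{7}
$$

**Step 4.** We have $\Delta=\sigma\sqrt C\,(1-O(r+1/\Lambda))$ and $g=O(\Delta)$. Hence the ratio of (7) to (5) is $1-\epsilon_0$, where
$$
\epsilon_0\ge\frac\sigma{\sqrt C}\big(1-O(\epsilon+1/\Lambda)\big)>0 .
$$
Squaring gives
$$
C\epsilon_0^2\ge(1-O(\epsilon))\big(2\ln L-10\ln\ln L-O(1)\big).
$$
For large $K$ and $L_0$, the definition of $C$ now implies $\epsilon_0>\epsilon$.

Finally, replace each $\mathrm{Poi}(\mu/m)$ by $\mathrm{Bin}(n,\mu/(mn))$. As $n\to\infty$, the law of $(X_h)_{h\in\mathcal B}$ converges in total variation to the Poisson one. Bounds (5) and (7) concern expectations of functions of this vector with values in $[0,CN]$. They therefore change by an arbitrarily small amount, uniformly in $S$, and the strict inequality survives for a fixed large $n$.

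There are $T-2$ complete waves. The four incomplete waves deliver at most $4CN$ packets in total. For all sufficiently large $T$, every online algorithm thus has ratio below $1-\epsilon$. ∎

## 5 Discussion

### 5.1 Complexity and implementation

As in [1], EI can be solved as a flow problem on the time-expanded network. We decompose the flow into route-schedules and replace cycles by waiting. This takes time polynomial in the input size, $d_{\max}$ and $T$. The programs $F(\lambda)$ and $F(\lambda,c)$ have similar flow forms, whose size does not depend on $T$.

For known i.i.d. Binomial traffic, Algorithm 1 may use an optimal plan for $F(\lambda)$ in every slot instead of solving EI. By (3), this loses a further factor of at most $T/(T+d_{\max})$. Once routes are chosen, each link needs only the labels of the packets in front of it.

### 5.2 Scope of the bounds

Theorem 3 concerns the worst network, and its instances are very large. Particular topologies may need less capacity.

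With free routing and fixed small $\epsilon$, our leading constants differ by a factor $1+O(\epsilon)$. Theorem 4 closes this gap only for prescribed routes. Its paths meet repeatedly, so a freely routed packet could switch between them.

## 6 Conclusions

For i.i.d. Binomial traffic, long routes and small $\epsilon$, the worst-case capacity needed for $(1-\epsilon)$-optimal deadline scheduling is $(2+o(1))\ln L/\epsilon^2$. Random priorities attain it, and over polynomially long horizons they do so without knowing the arrival rates. The exact coefficient of $\ln\ln L$ remains open, as does the leading constant for fixed $\epsilon$ under free routing.

## A Remaining Proofs

### A.1 Proofs for Theorem 3

**Proof of Lemma 3.** We combine a standard graph covering construction with Erdős's deletion method.

Given a graph with edge set $\mathcal E$, replace each vertex $v$ by the vertices $(v,x)$, $x\in\mathbb Z_2^{\mathcal E}$. For each edge $uv$, join $(u,x)$ to $(v,x+\mathbf 1_{uv})$. A cycle in this cover projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of such a walk contain a cycle, so the girth at least doubles.

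Start with $K_{m,m}$, iterate, and take disjoint copies. This gives an $N$-fold cover of girth greater than $2m+2$, where $N$ is an arbitrarily large multiple of $C$. Let $E_i$ be the set of vertices over the $i$-th left vertex. Each vertex over a right vertex has one neighbor in each $E_i$. These tuples form $\mathcal B$, and property 1 holds.

Add the set $E_0$. Draw $DN$ independent uniform tuples from $E_0\times\dots\times E_m$, where $D=\lceil8(m+2)\eta^{-(m+1)}\rceil$. A box as in property 3 contains at least $8(m+2)N$ of them in expectation. By the Chernoff bound, it contains at most $N$ with probability at most $e^{-(m+2)N}$. There are at most $2^{(m+1)N}$ boxes. With probability tending to 1, each therefore contains more than $N$ tuples.

We next count cycles of length at most $2m+2$. In this count, constants may depend on $m$ and $C$, but not on $N$. Such a cycle passes through $q$ random tuples, for some $1\le q\le m+1$. There are $O(N^q)$ ways to choose their indices in order, together with distinct entry and exit coordinates for each.

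Each exit must lie within distance $2m+2$ of the next entry in the incidence graph of $\mathcal B$, where the elements of $E_0$ count as isolated vertices. That graph has bounded degree, so each of these $q$ events has probability $O(1/N)$. The events involve disjoint pairs of random coordinates, and are thus independent. The expected number of short cycles is therefore $O(1)$.

For large $N$, some outcome has at most $N$ short cycles and more than $N$ tuples in every box. Delete one random tuple from each short cycle. The remaining tuples form $\mathcal A$. ∎

**Proof of Lemma 4.** Write $f_\nu$ for the probability mass function of $\mathrm{Poi}(\nu)$. For an integer $y\in[\mu,C]$, Stirling's inequality gives
$$
f_\mu(y)\ge\frac{e^{-(y\ln(y/\mu)-y+\mu)}}{e\sqrt y}\ge\frac{e^{-(y-\mu)^2/(2\mu)}}{e\sqrt C}.
$$
The interval $[\mu+\Delta,\mu+\sigma\sqrt\mu]$ lies below $C$ and has length $\sqrt\mu/\sigma\ge2$. It thus contains at least $\sqrt\mu/(2\sigma)$ integers. Since $e^{-\sigma^2/2}=\Lambda^5/m$, we get $pm\ge\Lambda^{9/2}/(4e)\ge\Lambda^4$ for large $m$.

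Let $h\in\mathcal A$. By property 2, no B-route contains two links of $h$. Hence the links of $h$ in $E$ are hot independently, each with probability $p$.

Let $h\in\mathcal B$. By the same property, its links are hot independently conditional on $X_h$. We show that this conditioning usually has little effect. Put
$$
\lambda=\mu/m,\qquad\theta=\ln(1+\lambda^{-1/2}),\qquad s=3\Lambda/\theta .
$$
Since $\lambda(e^\theta-1-\theta)\le1/2$, the Chernoff bound gives
$$
\Pr[X_h>\lambda+s]\le e^{1/2}m^{-3}. \tag{8}
$$
If $\lambda\le m^{-1/2}$, then $s\le12$. Otherwise, $s\le3\Lambda(1+\sqrt\lambda)$ and $r=O(\sqrt{\Lambda/(m\lambda)})$ give $rs=O(\Lambda^{3/2}m^{-1/4})$. In both cases,
$$
rs=O(r+1/\Lambda).
$$

Take $e\in h$ and integers $0\le x\le\lambda+s$ and $y\in[\mu,C]$. Then $x/y\le1/m+rs\le1/2$. Given $Y_e=y$, the variable $X_h$ is $\mathrm{Bin}(y,1/m)$. By Bayes' rule,
$$
\frac{\Pr[Y_e=y\mid X_h=x]}{\Pr[Y_e=y]}
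=\frac{f_{y/m}(x)}{f_\lambda(x)}\cdot\frac{f_{y-y/m}(y-x)}{f_y(y)} .
$$
The first factor is at most $e^{(y/\mu-1)(x-\lambda)}\le e^{rs}$. For the second, note that $f_\nu(n)\le f_n(n)$ and that $\sqrt n\,f_n(n)$ increases with $n$. So the second factor is at most $(1-x/y)^{-1/2}$.

It follows that, given $X_h=x\le\lambda+s$, each link of $h$ is hot with probability at most
$$
p'=p\,e^{rs}(1-1/m-rs)^{-1/2}=(1+O(r+1/\Lambda))\,p .
$$
A sum of $m$ independent Bernoulli variables with means at most $p'$ exceeds $(1+1/\Lambda)p'm$ with probability at most $e^{-p'm/(3\Lambda^2)}\le e^{-\Lambda^2/3}$. This bound also covers $h\in\mathcal A$, since $p\le p'$. Define $\xi$ by $(1+\xi)p=(1+1/\Lambda)p'$. Adding (8) gives a failure probability of at most $2m^{-3}$ for large $m$. ∎

### A.2 Proof of Theorem 4

The upper bound is Theorem 1. For the lower bound we use incompatible groups [11, 12], realized by random partitions as in [7]. To preserve the leading constant, we make a single group fill the shared links exactly.

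Put $\gamma=1-\epsilon$. Implied constants may depend on $\gamma$. Set
$$
C=\Big\lfloor\frac{\ln L-6\ln\ln L}{I(\gamma)}\Big\rfloor,\quad v=C^2,\quad s=\lfloor\gamma v\rfloor-2,\quad p=C^{-7},\quad G=vp^{-v}.
$$
There is a unit-weight type $(x,i)$ for each group $x\in[G]$ and stage $i\in[v]$. It arrives independently with probability $p$ in each slot.

**Step 1.** Create $R$ layers of $C$ links each. Independently for each layer and group, assign the group's $v$ types uniformly at random to the layer's links, with exactly $C$ types per link.

Fix $s$ types from distinct groups. Their links in a layer are independent and uniform. The first link of the layer receives exactly $C+1$ of them with probability
$$
q=\binom s{C+1}C^{-(C+1)}\Big(1-\frac1C\Big)^{s-C-1}
\ge\frac{(\gamma C-O(1))^{C+1}}{(C+1)!}\,e^{-\gamma C-O(1)}
=\Omega\big(C^{-1/2}e^{-CI(\gamma)}\big).
$$
Take $R=\lceil2s\ln(Gv)/q\rceil=O(C^5e^{CI(\gamma)})=O(L/\ln L)$. Then $(Gv)^s(1-q)^R<1$. We can therefore fix an assignment in which any $s$ types from distinct groups put more than $C$ packets on some link.

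**Step 2.** The prescribed path of $(x,i)$ starts with a gate link shared by all types of stage $i$. It continues along $v-i+1$ private links, and then visits its $R$ assigned links in order, joined by private connectors. All capacities are $C$, and the deadlines allow no waiting. Each path has at most $v+2R\le L$ links.

A wave consists of the stage-$i$ packets of slot $t+i$, for all $i\in[v]$. Its packets reach each shared layer simultaneously, and different waves do not compete. A wave delivers at most $v$ packets.

**Step 3.** In a complete wave, some group arrives in full with probability at least $1-e^{-v}$. Such a group can be delivered, so the expected offline reward is at least $v-1$.

An online algorithm passes at most $Cv$ packets of the wave through the gates, each in its slot of arrival. The probability that a later stage contains a packet from a group that has already passed a gate is at most $pCv^2$. Outside this event, the delivered packets belong to distinct groups, so there are at most $s-1$ of them. The expected online reward is thus at most
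$$
s-1+pCv^3=s<\gamma(v-1).
$$
The number of incomplete waves is bounded independently of $T$. Hence, for all sufficiently large $T$, no online algorithm is a $\gamma$-approximation, and $C^\star_{\rm pre}(L,\epsilon)\ge C+1$. ∎
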